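# How Many Synchronizations Does Asynchronous Bias Correction Need? Tight Rates for Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias correction lets an asynchronous method tolerate arbitrarily heterogeneous data. It relies on synchronizations, in which all clients evaluate their gradients at one point. We determine what each synchronization is worth when the local functions are convex and $L$-smooth, local gradients are exact, and delays are at most $\tau$.

With $S\le\log_2\log_2T$ synchronizations and $T$ asynchronous steps, the optimal error is of order $LR^2\,T^{-(1-2^{-S})}$ plus a delay term, where $R$ is the initial distance to a minimizer. We give matching upper and lower bounds for all $S,\tau\le T$. The lower bound covers all randomized methods, in high dimension and with more than $520T$ clients. In this regime the $O(1/T)$ rate requires $\log_2\log_2T-O(1)$ synchronizations.

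The same construction shows that, in high dimension, minimizing an average of $n$ smooth convex functions to accuracy $LR^2/n$ takes $\Omega(n\log\log n)$ gradient evaluations. This closes the gap between the known upper and lower bounds for that problem.

Finally, suppose the server can solve convex subproblems built from one client's loss, and $\tau\le\sqrt T$. Then a new mirror descent method attains error $O(\delta R^2[(\log T/T)^{1-2^{-S}}+\tau/T])$, where $\delta$ is the Hessian dissimilarity. This bound does not depend on $L$.

## 1 INTRODUCTION

In distributed and federated learning, clients differ in both speed and data. Asynchronous methods address the first difference by letting the server work with whichever answers arrive. The second difference is harder to handle: the guarantees for plain asynchronous gradient descent deteriorate with the distance between local and global gradients (Koloskova et al., 2022).

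Bias correction removes this dependence. Clients report differences of gradients, and the server adds them to a global gradient that it obtained earlier. Obtaining that gradient requires every client to respond. SCAFFOLD-type methods (Karimireddy et al., 2020) refresh their corrections throughout training. Gao, Takezawa and Stich (2025) showed that a single synchronization is enough to converge. Their method, AsyncBC, drives the squared gradient norm of a non-convex objective to zero at rate $1/\sqrt T$, independently of the number of clients. They left open the convex case and the possibility of a $1/T$ rate.

For convex clients, both questions are part of one trade-off: *what accuracy can be reached with $S$ synchronizations and $T$ asynchronous steps?* We show that, for a large population of clients, one synchronization gives $T^{-1/2}$, two give $T^{-3/4}$, three give $T^{-7/8}$, and so on. None of these exponents can be improved.

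### 1.1 Contribution

For $T\ge4$, write $\ell_T:=\log_2\log_2T$ and

$$
\mathcal E(S,T):=\frac{T^{2^{-S}}}{T\,\bigl(1+(S-\ell_T)_+\bigr)}.
$$

Throughout, every local function is convex and local gradients are exact. All lower bounds use high-dimensional instances.

- **The exact trade-off.** For $L$-smooth clients, $S,\tau\le T$ and $n>520T$, the minimax error is $\Theta(LR^2[\mathcal E(S,T)+(S+T/\tau)^{-2}])$ (Theorems 1 and 2). The upper bound adapts known accelerated variance reduction and holds for every $n$. The lower bound is our main contribution.
- **The complexity of convex finite sums.** We determine, up to constants, the number of component gradients needed for every accuracy below a constant multiple of $LR^2$ (Corollary 1). In particular, the $n\log\log n$ term of Song et al. (2020) is necessary.
- **Hessian dissimilarity in place of smoothness.** If the server has access to one local function and $\tau\le\sqrt T$, the same exponents hold with $\delta$ in place of $L$, up to a factor $\log T$ and an additive $\delta R^2\tau/T$ (Theorem 3). The method uses a mirror map that averages curvature between the current point and the last synchronization point.

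### 1.2 Related Work

**Asynchronous Distributed Optimization.** Wang et al. (2024) and Maranjyan and Richtárik (2025) handle arbitrary heterogeneity by storing a gradient for each client. Their guarantees require every client to report regularly. Tyurin (2026) shows that similarity assumptions do not improve the wall-clock complexity of the stochastic non-convex problem at high accuracy, up to logarithmic factors. Fazla et al. (2026) study variance that grows with the distance from the starting point, as happens after a single synchronization. We treat the number of synchronizations as a separate resource.

**Variance Reduction.** Mahdavi et al. (2013) obtained an $O(1/T)$ rate from $O(\log T)$ full gradients and $O(T)$ stochastic gradients. For finite sums, Song et al. (2020) proved the bound $O(n\log\log n+\sqrt{nLR^2/\varepsilon})$; see also Li (2021) and Carmon et al. (2022). The lower bound of Woodworth and Srebro (2016) is $\Omega(n+\sqrt{nLR^2/\varepsilon})$. To our knowledge, it was not known whether the $\log\log n$ factor is needed.

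**Hessian Dissimilarity.** Preconditioning with a local function goes back to Shamir et al. (2014) and Hendrikx et al. (2020). Khaled and Jin (2022), Lin et al. (2023) and Wang (2026) combine similarity with client sampling. Dragomir et al. (2021) analyze variance reduction in Bregman geometry under an additional regularity condition on the mirror map. Theorem 3 needs no such condition.

Table 1: Guarantees for convex clients. The first two rows have no delays.

| Result | Synchronizations | Error |
|---|---|---|
| Mahdavi et al. (2013) | $O(\log T)$ | $O(1/T)$ |
| Song et al. (2020), $n$ samples per epoch | $O(\log\log n)$ | $O(LR^2/n)$ |
| Theorems 1 and 2 (tight if $n>520T$) | any $S\le T$ | $\Theta\bigl(LR^2[\mathcal E(S,T)+(S+T/\tau)^{-2}]\bigr)$ |
| Theorem 3 (server holds $f_1$, $\tau\le\sqrt T$) | any $S\ge1$ | $O\bigl(\delta R^2[(\log T/T)^{1-2^{-S}}+\tau/T]\bigr)$ |

## 2 PROBLEM FORMULATION

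We minimize

$$
f(x):=\frac1n\sum_{i=1}^nf_i(x) \tag{1}
$$

over a Euclidean space. Client $i$ holds the convex differentiable function $f_i$. We assume that $f$ has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$, and write $f^\star:=f(x^\star)$. No bound is placed on $\|\nabla f_i-\nabla f\|$.

We write $D_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$ for the Bregman divergence. The letters $c$ and $C$ denote positive universal constants.

Sections 3 and 4 use the first assumption below. Section 5 uses the second one instead.

**Assumption 1.** *Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *Each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.*

**Fact 1.** *For convex clients, Assumption 1 implies Assumption 2 with $\delta=L$.*

Indeed, $D_{f_i}(x,y)$ and $D_f(x,y)$ both lie in $[0,\frac L2\|x-y\|^2]$. Hence $|D_{f_i-f}(x,y)|\le\frac L2\|x-y\|^2$, which is equivalent to $L$-smoothness of $f_i-f$.

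**Definition 1.** *A method runs for $T$ ticks. In each tick the server may send one job, which consists of a client and two points. The client returns its gradients at these points. In addition, at most $S$ times and at moments of its choice, the server may synchronize: it chooses $x$ and learns $\nabla f(x)$. At the end it outputs $\hat x$. Its error is $\mathbb E f(\hat x)-f^\star$.*

**Assumption 3.** *Every job is answered within $\tau$ ticks, where $\tau\ge1$ is a known integer.*

Delays may depend on the client and on the whole history. The server may be randomized, may choose any client, and has unlimited memory. Our algorithms only sample clients uniformly and only use the difference of the two gradients.

## 3 BIAS CORRECTION WITH FEW SYNCHRONIZATIONS

Let $\tilde x$ be the last synchronization point, which we call the anchor. For independent uniform clients $i_1,\dots,i_b$, we use the estimator of Johnson and Zhang (2013):

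$$
v=\nabla f(\tilde x)+\frac1b\sum_{j=1}^b\bigl(\nabla f_{i_j}(y)-\nabla f_{i_j}(\tilde x)\bigr). \tag{2}
$$

The server buffers $b=\tau$ answers, in the manner of FedBuff (Nguyen et al., 2022). One such *round* takes at most $2\tau$ ticks. Every job of the round enters (2), so the delays cannot bias $v$.

---

**Algorithm 1** AnchorBC

1. **Input:** $x_0$, $L$, $b=\tau$, and round counts $k_1,\dots,k_S$. Set $\tilde x=z=x_0$ and $A=1$.
2. **for** $s=1,\dots,S$ **do**
3. &emsp; Synchronize at $\tilde x$. Set $k=k_s$, $x=\tilde x$, $B=A/2$ and $\rho=A/(2k)$.
4. &emsp; **repeat** $k$ times
5. &emsp;&emsp; Set $a=\min\{\frac12\sqrt{bA/k},\sqrt{B/2}\}$, $B^+=B+\rho+a$ and $y=(Bx+\rho\tilde x+az)/B^+$.
6. &emsp;&emsp; Run one round at $(y,\tilde x)$ and form $v$ by (2).
7. &emsp;&emsp; Set $z\leftarrow z-av/L$, $x\leftarrow y-a^2v/(LB^+)$ and $B\leftarrow B^+$.
8. &emsp; Set $\tilde x\leftarrow x$ and $A\leftarrow B$.
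9. **Output** $\tilde x$.

---

The coupling of three points in line 5 comes from Allen-Zhu (2017) and Lan et al. (2019). The doubly exponential progress below is due to Song et al. (2020). We adapt these ideas to delays and to an arbitrary budget $(S,T)$.

### 3.1 Convergence Analysis of AnchorBC

All proofs are in the appendices.

**Lemma 1.** *Under Assumption 1, the quantity $\mathbb E[A(f(\tilde x)-f^\star)+\frac L2\|z-x^\star\|^2]$ does not increase from one epoch to the next. An epoch of $k$ rounds replaces $A$ by*

$$
A'\ge\min\Bigl\{A+\tfrac14\sqrt{kbA},\ \bigl(\sqrt A+\tfrac k{10}\bigr)^2\Bigr\}.
$$

The error is thus at most $LR^2/A$. Apart from the delay term, each synchronization moves $A$ halfway towards $T$ on a logarithmic scale.

**Theorem 1.** *Let Assumptions 1 and 3 hold, with $T\ge4$ and $1\le S,\tau\le T$. For every $n$, there is a method with error at most*

$$
CLR^2\Bigl(\mathcal E(S,T)+\frac1{(S+T/\tau)^2}\Bigr). \tag{3}
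$$

*It is Algorithm 1 if $T\ge4S\tau$, and accelerated gradient descent on the synchronizations otherwise.*

For $\tau\le\sqrt T$, one synchronization therefore gives $O(LR^2/\sqrt T)$, and $\lceil\ell_T\rceil$ synchronizations give $O(LR^2/T)$.

## 4 LOWER BOUNDS

### 4.1 Optimality of the Trade-off

We use a chain of hidden directions, as in Woodworth and Srebro (2016). The new ingredient is that a link of the chain is shared among many clients, and the number of clients shrinks along the chain.

Suppose that $k$ clients each hold one of $k$ orthogonal pieces of the next direction. The server must find a constant fraction of them before it can move far enough to activate the next link. Their combined force is only of order $\sqrt k$, so about $\sqrt k$ clients in the next link can balance it. The links therefore have about $N,N^{1/2},N^{1/4},\dots$ owners in a population of size $N$. Passing a link costs one synchronization or $\Omega(N)$ jobs.

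**Proposition 1.** *Let $N,\kappa,K\ge1$ and $q,S\ge0$ be integers with*

$$
N\le n-1,\qquad(16\kappa)^{2^q}\le16N,\qquad K\ge520T/N.
$$

*For every method there is an instance satisfying Assumption 1, in a sufficiently large dimension, on which the following holds.*

*(a) If $S+K\le q+1$, the error is at least $cLR^2\kappa/N$.*

*(b) If $\kappa=1$ and $S\le q+K$, the error is at least $cLR^2/(NK^2)$.*

*This remains true if jobs are answered immediately, all answers include function values, and the server knows $f_1$.*

**Theorem 2.** *Let $T\ge4$, $1\le S,\tau\le T$ and $n>520T$. For every method there is an instance satisfying Assumptions 1 and 3, in a sufficiently large dimension, on which the error is at least*

$$
cLR^2\Bigl(\mathcal E(S,T)+\frac1{(S+T/\tau)^2}\Bigr).
$$

*This holds even if the server knows $f_1$.*

The second term is the familiar cost of parallel queries (Woodworth et al., 2018). The first shows that error $O(LR^2/T)$ requires $T^{2^{-S}}=O(1)$, that is, $S\ge\ell_T-O(1)$. In particular, no method with one synchronization has a guarantee better than $T^{-1/2}$ uniformly in $n$.

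### 4.2 Finite Sums

Some restriction on $n$ is needed in Theorem 2, since $n$ jobs can emulate a synchronization. Proposition 1 also covers the regime in which all synchronizations must be emulated.

**Corollary 1.** *Let $n\ge2$ and $0<\epsilon\le c$. Consider randomized methods that evaluate gradients of individual convex $L$-smooth components, in unrestricted dimension. The worst-case number of evaluations needed to guarantee error $\epsilon LR^2$ is*

$$
\Theta\left(n\log\Bigl(2+\frac{\log n}{\log(2+n\epsilon)}\Bigr)+\sqrt{\frac n\epsilon}\right).
$$

At $\epsilon=1/n$ this is $\Theta(n\log\log n)$. The upper bound is essentially that of Song et al. (2020); the matching lower bound is new.

## 5 HESSIAN DISSIMILARITY IN PLACE OF SMOOTHNESS

We now replace Assumption 1 by Assumption 2. The server knows $\delta$, $R$ and the function $f_1$. It solves its convex subproblems exactly, and we count only communication.

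Euclidean variance bounds do not suffice here. For $b=1$, the variance of (2) can be bounded by $\delta^2\|y-\tilde x\|^2$ or by $2LD_f(\tilde x,y)$. The first bound need not shrink as the objective improves, and the second involves $L$. However, the noise in (2) is an integral of Hessian differences along the segment from $\tilde x$ to $y$. We therefore measure it with the curvature along that same segment.

Rescale so that $\delta=1$ and $R=1/2$, and let $\mathcal B$ be the ball of radius $R$ around $x_0$. In each epoch, translate the anchor to the origin. For $\theta\in(0,1/2]$, define

$$
P(y):=f_1(y)+\langle\nabla f(0)-\nabla f_1(0),y\rangle+\|y\|^2+\text{const},\qquad
\Phi(y):=\int_\theta^{1-\theta}\frac{P(ty)}{t^3(1-t)}\,dt.
$$

The additive constant does not affect the algorithm.

---

**Algorithm 2** One epoch of AnchorBC-MD

1. **Input:** an anchor in $\mathcal B$, a round count $k$, $b=\tau$, and a parameter $\Delta\in[1/T,1]$.
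2. Synchronize at the anchor. Set $\theta=\sqrt\Delta/2$ and $\alpha=\min\{\frac13,\sqrt{\ln T/(kb\Delta)}\}$.
3. Set $\Psi=4P+\frac3{\alpha b}(\Phi+\|\cdot\|^2)$ and $y_0=\arg\min_{\mathcal B}\Psi$.
4. **for** $t=1,\dots,k$ **do**
5. &emsp; Run one round at $y_{t-1}$ and the anchor, and form $v_t$ by (2).
6. &emsp; Set $y_t=\arg\min_{y\in\mathcal B}\{\langle v_t,y\rangle+D_\Psi(y,y_{t-1})\}$.
7. **Output** the next anchor $\bar y=\frac1k\sum_{t=1}^ky_t$.

---

**Lemma 2.** *Let Assumption 2 hold with the above normalization, and let $T\ge4$ and $m=kb$. Suppose that $\Delta=1$, or that the anchor has error at most $\Delta$. Then $\bar y$ has error at most*

$$
C\Bigl(\sqrt{\frac{\Delta\ln T}m}+\frac{\ln T}m+\frac1k\Bigr).
$$

**Theorem 3.** *Let Assumptions 2 and 3 hold, with $S\ge1$, $T\ge4$ and $\tau\le\sqrt T$. If the server knows $f_1$, $\delta$ and $R$, then for every $n$ there is a method, built from Algorithm 2, with error at most*

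$$
C\delta R^2\left(\Bigl(\frac{\ln T}T\Bigr)^{1-2^{-S}}+\frac\tau T\right).
$$

By Fact 1, Theorem 2 applies to this setting with $L=\delta$. Hence Theorem 3 is optimal up to a factor $\ln T$ when $n>520T$, $S\le\lceil\ell_T\rceil$ and $\tau\le T^{2^{-S}}$.

## 6 CONCLUSION AND OUTLOOKS

For a large population of smooth convex clients, each synchronization halves the distance from the convergence exponent to $1$, and no method does better. The same obstruction makes the $n\log\log n$ term in finite-sum optimization unavoidable. With a local function at the server, the exponents persist under Hessian dissimilarity alone.

We have not analyzed the AsyncBC recursion itself, non-convex clients, noisy local gradients, or guarantees in terms of the average delay. Under Assumption 2 alone, three questions remain open: whether the logarithm in Theorem 3 is needed, whether its delay term can be accelerated, and what the optimal dependence on $S$ is beyond $\ell_T$.

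## A ANALYSIS OF AnchorBC

Set $L=1$ and $G=f-f^\star$. We use the standard inequality

$$
\|\nabla\psi(x)-\nabla\psi(y)\|^2\le2D_\psi(x,y)\quad\text{for convex 1-smooth }\psi. \tag{4}
$$

*Proof of Lemma 1.* Consider one round, mark its updated variables by $+$, and let $e=v-\nabla f(y)$. Given the past, $\mathbb Ee=0$, and (4) gives $\mathbb E\|e\|^2\le\frac2bD_f(\tilde x,y)$.

The updates satisfy $x^+-y=\frac a{B^+}(z^+-z)$ and $B^+x^+=Bx+\rho\tilde x+az^+$. Smoothness, convexity and $a^2\le B^+/2$ therefore give

$$
B^+G(x^+)\le BG(x)+\rho\bigl(G(\tilde x)-D_f(\tilde x,y)\bigr)+a\langle\nabla f(y),z^+-x^\star\rangle+\tfrac14\|z^+-z\|^2.
$$

To bound the inner product, we use

$$
a\langle v,z^+-x^\star\rangle=\tfrac12\|z-x^\star\|^2-\tfrac12\|z^+-x^\star\|^2-\tfrac12\|z^+-z\|^2
$$

and

$$
-a\,\mathbb E\langle e,z^+-x^\star\rangle=-a\,\mathbb E\langle e,z^+-z\rangle\le a^2\mathbb E\|e\|^2+\tfrac14\mathbb E\|z^+-z\|^2.
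$$

Since $2a^2/b\le\rho$, the variance is cancelled by $\rho D_f(\tilde x,y)$. Hence

$$
\mathbb E\bigl[B^+G(x^+)+\tfrac12\|z^+-x^\star\|^2\bigr]\le BG(x)+\rho G(\tilde x)+\tfrac12\|z-x^\star\|^2.
$$

Summing over the $k$ rounds and using $A/2+k\rho=A$ proves the first claim.

Let $a_1\le\dots\le a_k$ be the values of $a$, and let $W_t=A+\sum_{j\le t}a_j$. Then $A'=W_k$, and $B\ge W_t/2$ after round $t$.

If $a_{\lceil k/2\rceil}=\frac12\sqrt{bA/k}$, then at least $k/2$ of the $a_t$ have this value, so $A'\ge A+\frac14\sqrt{kbA}$. Otherwise $a_t\ge\frac12\sqrt{W_{t-1}}$ for all $t\le\lceil k/2\rceil$. Since $W_{t-1}\ge1$, each of these rounds increases $\sqrt{W_t}$ by at least $1/5$. ∎

*Proof of Theorem 1.* If $T<4S\tau$, accelerated gradient descent (Nesterov, 1983) has error $O(R^2/S^2)$ after $S$ gradients, which is within (3).

Otherwise, $M=\lfloor T/(2\tau)\rfloor$ rounds are available, with $M\ge2S$ and $M\ge T/(4\tau)$. Put $q=\min\{S,\lceil\ell_T\rceil\}$ and $K=S-q$, and choose

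$$
k_s=\lceil2^{s-q}M/8\rceil\quad(s\le q),\qquad k_s=\lceil M/(4K)\rceil\quad(s>q). \tag{5}
$$

These sum to at most $M/2+S\le M$. Let $A_s$ be the weight after epoch $s$. By Lemma 1 and $G(x_0)\le R^2/2$, the error is at most $R^2/A_S$.

We claim that, with $c_1=1/6400$,

$$
A_s\ge c_14^{s-q}X_s,\qquad X_s:=\min\{M^2,T^{1-2^{-s}}\},\qquad0\le s\le q.
$$

This holds for $s=0$. For the inductive step, the second branch of Lemma 1 is at least $k_s^2/100\ge c_14^{s-q}M^2$. For the first branch, use $k_sb\ge2^{s-q}T/32$ and $\sqrt{TX_{s-1}}\ge X_s$:

$$
\tfrac14\sqrt{k_sbA_{s-1}}\ge\sqrt{c_1/2048}\;2^{3(s-q)/2}X_s\ge c_14^{s-q}X_s.
$$

This proves the claim. Since $M\ge c(S+T/\tau)$, it also proves the theorem when $K=0$.

If $K\ge1$, then $T^{2^{-q}}\le2$, so $A_q\ge\frac{c_1}2\min\{M^2,T\}$. Put $\gamma=\frac1{120}\min\{\sqrt{T/K},M/K\}$, so that $\gamma\le\sqrt{A_q}$. For $s>q$ and $A\ge A_q$, we have $\gamma\le k_s/10$ and

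$$
(\sqrt A+\gamma)^2\le A+3\gamma\sqrt A\le A+\tfrac14\sqrt{k_sbA}.
$$

Each of the last $K$ epochs therefore increases $\sqrt A$ by at least $\gamma$, which gives $A_S\ge c\min\{TK,M^2\}$. Finally, $1+(S-\ell_T)_+\le3K$. ∎

## B ANALYSIS OF THE LOWER BOUNDS

We construct 2-smooth functions with $x_0=0$ and rescale at the end.

### B.1 The instance

Let $J=q+1$ in case (a) of Proposition 1, and $J=q+3K$ in case (b). Put $r=J-q$. The chain has links $0,\dots,J$, with the following parameters:

- For $q<s\le J$, set $k_s=\kappa$, $\lambda_s=1$ and $p_s=3(J-s)$.
- For $1\le s\le q$, set $k_s=16k_{s+1}^2$ and $\lambda_s=\lambda_{s+1}/4$.
- For $0\le s\le q$, set $p_s=16r\,2^{s-q}$.
- Set $k_0=1$ and $\lambda_0=k_1\lambda_1$.

Then $k_s\le k_1=(16\kappa)^{2^q}/16\le N$. Since $\kappa=1$ whenever $r>1$, we have the balance condition

$$
k_{s+1}\lambda_{s+1}=\sqrt{k_s}\,\lambda_s\qquad(0\le s<J). \tag{6}
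$$

The space is $E_0\oplus\dots\oplus E_{J-1}$, where each block $E_s$ consists of $N$ copies of $\mathbb R^d$. Write $x^s$ for the component of $x$ in $E_s$. Draw the following independently:

- a uniform unit vector $v_{s,i}$ in the $i$-th copy in $E_s$, for each $s<J$ and $i\in[N]$;
- a uniform $k_s$-subset $I_s\subseteq[N]$, the *owners* of link $s$, for each $s\le J$.

Set $v_{J,i}=0$ and $w_s=k_s^{-1/2}\sum_{i\in I_s}v_{s,i}$. For $1\le s\le J$ and $i\in I_s$, define

$$
a_{s,i}=w_{s-1}-v_{s,i},\qquad t_s=p_{s-1}-\frac{p_s}{\sqrt{k_s}}-\|a_{s,i}\|^2\lambda_s.
$$

Here $\|a_{s,i}\|^2$ equals $2$ for $s<J$ and $1$ for $s=J$. The thresholds satisfy

$$
t_s\ge\tfrac38p_{s-1}\quad(1\le s\le q+1),\qquad t_s\ge1\quad(s>q+1). \tag{7}
$$

For $s\le q$, this follows from $p_s=2p_{s-1}$, $k_s\ge16$ and $\lambda_s\le p_{s-1}/16$. For $s=q+1$, we have $t_s\ge16r-3(r-1)-2\ge6r$. For larger $s$, we have $t_s\ge3-2$.

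For $1\le s\le J$, let

$$
B_s=\{x:\|x^{s-1}\|\le2p_{s-1},\ \|x^s\|\le2p_s\},
$$

omitting the second condition when $s=J$. Put $C_{s,i}=B_s\cap\{x:\langle a_{s,i},x\rangle\le t_s\}$ for $i\in I_s$, and $C_{s,i}=B_s$ otherwise. The function of *type* $i\in[N]$ is

$$
F_i(x)=\sum_{s=1}^J\phi_{s,i}(x)-\mathbf 1[i\in I_0]\,\lambda_0\langle w_0,x\rangle,\qquad\phi_{s,i}(x)=\tfrac12\operatorname{dist}^2(x,C_{s,i}).
$$

Each $\phi_{s,i}$ is convex and 1-smooth, and its gradient at $x$ is $x$ minus the projection of $x$ onto $C_{s,i}$. Links of equal parity act on disjoint blocks, so $F_i$ is 2-smooth.

Assign each type to $\lfloor(n-1)/N\rfloor$ fixed clients other than client 1. Each type then has weight $\pi\ge1/(4N)$ in $f$. All remaining clients, including client 1, hold the known function $\sum_s\frac12\operatorname{dist}^2(x,B_s)$.

**Lemma 3.** *The point $x^\star=\sum_{s<J}p_sw_s$ minimizes $f$, and $\|x^\star\|^2\le345r^3$. Moreover, $\nabla\phi_{s,i}(x^\star)=\lambda_sa_{s,i}$ for $i\in I_s$.*

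*Proof.* By the definition of $t_s$, the projection of $x^\star$ onto the half-space $\langle a_{s,i},x\rangle\le t_s$ is $x^\star-\lambda_sa_{s,i}$. This point lies in $B_s$, because $\lambda_s\le p_{s-1}$ and, for $s<J$, also $\lambda_s\le p_s$. It is therefore the projection onto $C_{s,i}$, which gives the gradient formula.

All other distance terms have zero gradient at $x^\star$, since $x^\star\in B_s$. By (6),

$$
\nabla f(x^\star)=\pi\Bigl(-\lambda_0w_0+\sum_{s=1}^J\lambda_s\bigl(k_sw_{s-1}-\sqrt{k_s}\,w_s\bigr)\Bigr)=0.
$$

Finally, $\sum_sp_s^2\le\frac43\cdot256r^2+3r^3\le345r^3$. ∎

### B.2 Progress along the chain

We run the method against a surrogate oracle. At any moment one link $s$ is *open*, starting with link $0$. All owners and vectors of earlier links have been revealed. Later links are *locked*. The oracle follows three rules:

- A job sent to type $i$ reveals whether $i\in I_s$ and, if so, reveals $v_{s,i}$.
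- A synchronization reveals all of link $s$.
- The answer is computed with $B_{s'}$ in place of $C_{s',i}$ for every locked link $s'$.

After an answer, link $s$ is fully revealed and the next link opens in any of three cases: the query was a synchronization; more than $k_s/64$ owners have been found; or at least $N/2$ distinct types have been probed while $s$ was open. After link $J$, nothing remains hidden.

The surrogate answers depend only on revealed data. Given these data, the unrevealed vectors are still independent and uniform, and $I_s$ is uniform among the sets consistent with the probes.

**Lemma 4.** *The number $U$ of links passed by jobs satisfies $\mathbb EU\le130T/N$.*

*Proof.* At most $2T/N$ links are passed by probing $N/2$ types.

For the other links, let $Z$ be the sum over $s$ of the number of owners found by jobs while $s$ is open, divided by $k_s$. Before any probe, more than $N/2$ types are unprobed. The probe therefore finds a new owner with probability at most $2k_s/N$. Hence $\mathbb EZ\le2T/N$. At most $64Z$ links are passed by finding owners. ∎

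**Lemma 5.** *For sufficiently large $d$, the following holds with probability at least $3/4$. The surrogate run coincides with the true run, and for every link $s$ that is locked at the end and every $i\in I_s$,*

$$
D_{\phi_{s,i}}(\hat x,x^\star)\ge\lambda_s^2/8.
$$

*Proof.* Fix $\eta>0$. Consider the event that every point $x$ chosen in the surrogate run, including $\hat x$, satisfies $|\langle v_{s,i},x\rangle|\le\eta\|x^s\|$ for all vectors that are unrevealed when $x$ is chosen. By Chebyshev's inequality and a union bound, it fails with probability at most $(2T+S+1)JN/(d\eta^2)$. This is at most $1/4$ for large $d$. We work on this event.

Let link $s$ be locked when $x$ is chosen. At most a fraction $1/64$ of the vectors forming $w_{s-1}$ has been revealed, and none has been revealed if $k_{s-1}=1$. Therefore

$$
|\langle w_{s-1},x\rangle|\le(\beta+\sqrt N\eta)\,\|x^{s-1}\|, \tag{8}
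$$

where $\beta=1/8$ if $k_{s-1}>1$, and $\beta=0$ otherwise. The first case occurs only for $s\le q+1$.

The projection $z$ of $x$ onto $B_s$ only rescales blocks. For $i\in I_s$, this gives

$$
\langle a_{s,i},z\rangle\le2\beta p_{s-1}+2\eta(\sqrt Np_{s-1}+p_s).
$$

By (7), the right side is at most $t_s$ for all $s$ once $\eta$ is small enough. Then $z$ is also the projection onto $C_{s,i}$. The surrogate values and gradients are thus correct, and by induction the two runs coincide.

For the last claim, take $\eta\le1/(8\sqrt N)$ and put $e=\nabla\phi_{s,i}(\hat x)$. The block $e^{s-1}$ is a multiple of $\hat x^{s-1}$, so (8) gives $|\langle e,w_{s-1}\rangle|\le\|e\|/4$.

If $\|e\|\le2\lambda_s$, taking the inner product with $w_{s-1}$ shows that $\|e-\lambda_sa_{s,i}\|\ge\lambda_s/2$. Otherwise this norm is at least $(2-\sqrt2)\lambda_s\ge\lambda_s/2$. Now apply (4) and Lemma 3. ∎

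*Proof of Proposition 1.* By Lemma 4 and Markov's inequality, $U\le K-1$ with probability at least $3/4$. So with probability at least $1/2$, the conclusion of Lemma 5 holds and every link $s\ge S+K$ is locked at the end.

Among the links $s>q$, the number $u$ of locked links is then $1$ in case (a), and at least $K$ in case (b). Bregman divergences are additive and nonnegative, so

$$
f(\hat x)-f^\star=D_f(\hat x,x^\star)\ge\frac{\pi\kappa u}8\ge\frac{\kappa u}{32N}.
$$

Replace each $f_i(x)$ by $\frac L2\gamma^2f_i(x/\gamma)$, with $\gamma^2=R^2/(345r^3)$. The new functions are $L$-smooth, and the minimizer has norm at most $R$. The expected gap is at least $cLR^2\kappa u/(Nr^3)$. Substituting $r=1$ gives (a), and $r=3K$ gives (b). Since this is an average over the random instance, some fixed instance attains it. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* It suffices to prove each term separately.

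*The first term.* If $(520T)^{2^{-S}}\ge16$, apply Proposition 1(a) with

$$
N=520T,\qquad q=S,\qquad K=1,\qquad\kappa=\lfloor N^{2^{-S}}/16\rfloor.
$$

The error is at least $cLR^2T^{2^{-S}}/T\ge cLR^2\mathcal E(S,T)$.

Otherwise $\mathcal E(S,T)\le16/(TK_0)$, where $K_0=1+(S-\ell_T)_+$. Take

$$
\kappa=1,\quad K=\lceil4K_0\rceil,\quad N=\lceil520T/K\rceil,\quad q=\lfloor\log_2\log_2(16N)\rfloor-2.
$$

We check that $S\le q+K$.

- If $K\le\sqrt T$, then $N\ge\sqrt T$ and $q\ge\ell_T-4$. Hence $S-q\le K_0+3\le K$.
- If $K>\sqrt T$, then $\ell_T\le\frac34\sqrt T\le\frac34K$. Hence $S\le K_0+\ell_T\le K$.

Also $K\le9T$, so $N\le530T/K$. Proposition 1(b) now gives error at least $cLR^2/(TK_0)$.

*The delay term.* Delay every answer by exactly $\tau$ ticks. Use the instance of case (b) with $N=\kappa=1$, $q=0$ and $K=S+\lceil T/\tau\rceil$.

Modify the surrogate as follows. A job is answered using the links up to the one that was open when it was sent. The open link is revealed and passed at a synchronization, or when a job sent while it was open returns. Lemma 5 holds with the same proof.

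A link passed by a job stays open for at least $\tau$ ticks. Thus at most $S+T/\tau\le K$ links are passed, and at least $K$ remain locked. As in Proposition 1, the error is at least $cLR^2/K^2$. ∎

*Proof of Corollary 1.* For the lower bound, let a method use $T$ evaluations. Take $S=0$, $N=n-1$ and

$$
\kappa=\lceil CN\epsilon\rceil\le N,\qquad q=\Bigl\lfloor\log_2\frac{\log(16N)}{\log(16\kappa)}\Bigr\rfloor,\qquad K=q+1.
$$

For a large enough constant $C$, Proposition 1(a) forces $T>(q+1)N/520$. This is the first term, and in particular $T\ge cN$.

Next apply Proposition 1(b) with $q=0$ and $K=\lceil520T/N\rceil$. It gives $520T+N\ge\sqrt{cN/\epsilon}$. Together with $T\ge cN$, this is the second term.

For the upper bound, use Theorem 1 with $\tau=1$ and emulate each synchronization by $n$ evaluations. The cost is at most $nS+2T$.

- If $n\epsilon\ge1$, take $T=4n$ and $S=\lceil\log_2(2+\log T/\log(2+n\epsilon))\rceil$. Then $T^{2^{-S}}\le3n\epsilon$.
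- If $n\epsilon<1$, take $K=\lceil(n\epsilon)^{-1/2}\rceil$, $T=4nK$ and $S=\lceil\ell_T\rceil+K$.

In both cases the error is $O(\epsilon LR^2)$ and the cost has the stated order. Dividing $\epsilon$ by a constant changes this cost only by a constant factor. ∎

## C ANALYSIS OF AnchorBC-MD

We use the normalization of Section 5 and condition on the anchor, which is the origin. Thus $\|y\|\le1$ on $\mathcal B$.

Let $G=f-f^\star\ge0$. Let $g_i$ be $f_i$ plus the affine function for which $g_i(0)=G(0)$ and $\nabla g_i(0)=\nabla G(0)$. Set $h_i=g_i-G$. Each $h_i$ is 1-smooth, satisfies $h_i(0)=0$ and $\nabla h_i(0)=0$, and $\sum_ih_i=0$. The estimator (2) equals $\nabla G(y)+\frac1b\sum_j\nabla h_{i_j}(y)$.

Choose the constant in $P$ so that $P=g_1+\|\cdot\|^2$. Then

$$
P-g_i\text{ is convex},\qquad P-G\text{ is 1-strongly convex},\qquad G\le P\le G+\tfrac32\|\cdot\|^2. \tag{9}
$$

For a function $\psi$, define $Q_\psi(y)=\psi(0)+\psi(y)-2\int_0^1\psi(ty)\,dt$. If $\psi$ is twice continuously differentiable, integration by parts gives

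$$
Q_\psi(y)=\int_0^1t(1-t)\,\langle y,\nabla^2\psi(ty)\,y\rangle\,dt. \tag{10}
$$

The first lemma controls the noise of a single client.

**Lemma 6.** *For $y,y'\in\mathcal B$, $u=y'-y$, $\alpha\in(0,1]$ and every $i$,*

$$
|\langle\nabla h_i(y),u\rangle|\le3\theta\|u\|+\|u\|^2+\frac3\alpha D_\Phi(y',y)+\alpha\Bigl(\tfrac32G(0)+G(y)+\tfrac12G(y')+\tfrac34Q_{h_i}(y)\Bigr).
$$

*Proof.* We may assume that the $f_i$ are twice continuously differentiable. Indeed, convolving them with a common smooth bump preserves convexity, Assumption 2 and the bound $f\ge f^\star$. Values and gradients converge locally uniformly as the bump shrinks.

Put $y_\sigma=y+\sigma u$ and

$$
\nu(\sigma)=\int_0^1|\langle y_\sigma,\nabla^2h_i(ty_\sigma)u\rangle|\,dt,\qquad\Gamma=\int_0^1(1-\sigma)\nu(\sigma)\,d\sigma.
$$

Since $\nabla h_i(0)=0$, we have $|\langle\nabla h_i(y_\sigma),u\rangle|\le\nu(\sigma)$. Smoothness then gives $|\langle\nabla h_i(y),u\rangle|\le\nu(\sigma)+\sigma\|u\|^2$. Averaging with weight $2(1-\sigma)$,

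$$
|\langle\nabla h_i(y),u\rangle|\le2\Gamma+\|u\|^2. \tag{11}
$$

We now bound $\nu$. Outside $[\theta,1-\theta]$, its integrand is at most $\|u\|$. Inside, write $\nabla^2h_i=\nabla^2g_i-\nabla^2G$. By (9), both matrices lie between $0$ and $\nabla^2P$. Young's inequality bounds the integrand by

$$
\frac{\alpha t(1-t)}2\bigl\langle y_\sigma,(\nabla^2g_i+\nabla^2G)(ty_\sigma)\,y_\sigma\bigr\rangle+\frac{\langle u,\nabla^2P(ty_\sigma)u\rangle}{\alpha t(1-t)}.
$$

Integrating over $t$, and using (10) and the definition of $\Phi$, we obtain

$$
\nu(\sigma)\le2\theta\|u\|+\alpha Q_G(y_\sigma)+\frac\alpha2Q_{h_i}(y_\sigma)+\frac1\alpha\langle u,\nabla^2\Phi(y_\sigma)u\rangle. \tag{12}
$$

Since $G$ is convex and nonnegative, $Q_G(y_\sigma)\le G(0)+(1-\sigma)G(y)+\sigma G(y')$. For the $Q_{h_i}$ term, differentiation gives

$$
\frac d{d\sigma}Q_{h_i}(y_\sigma)=\Bigl\langle\nabla h_i(y_\sigma)-2\int_0^1t\,\nabla h_i(ty_\sigma)\,dt,\ u\Bigr\rangle=\int_0^1t^2\langle y_\sigma,\nabla^2h_i(ty_\sigma)u\rangle\,dt\le\nu(\sigma).
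$$

Therefore $\int_0^1(1-\sigma)Q_{h_i}(y_\sigma)\,d\sigma\le\frac12Q_{h_i}(y)+\frac12\Gamma$. Multiplying (12) by $1-\sigma$ and integrating,

$$
\Bigl(1-\frac\alpha4\Bigr)\Gamma\le\theta\|u\|+\frac1\alpha D_\Phi(y',y)+\alpha\Bigl(\tfrac12G(0)+\tfrac13G(y)+\tfrac16G(y')+\tfrac14Q_{h_i}(y)\Bigr).
$$

As $2\Gamma\le3(1-\alpha/4)\Gamma$, the claim follows from (11). ∎

The next iterate depends on the whole buffer. We reduce to Lemma 6 by revealing the clients one at a time.

**Lemma 7.** *Fix $y\in\mathcal B$ and $\alpha\in(0,1]$. Let $i_1,\dots,i_b$ be independent uniform clients, and let $Y\in\mathcal B$ be a function of them. Put $e=\frac1b\sum_j\nabla h_{i_j}(y)$ and $V=\mathbb E\|Y-y\|^2$. Then*

$$
|\mathbb E\langle e,Y-y\rangle|\le2V+\frac3{\alpha b}\bigl(V+\mathbb ED_\Phi(Y,y)\bigr)+\alpha\theta^2+\tfrac32\alpha\bigl(G(0)+\mathbb EG(Y)\bigr).
$$

*Proof.* Let $Y_j=\mathbb E[Y\mid i_1,\dots,i_j]\in\mathcal B$ and $u_j=Y_j-Y_{j-1}$. Since $\nabla h_{i_j}(y)$ has mean zero given the earlier clients,

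$$
\mathbb E\langle\nabla h_{i_j}(y),Y-y\rangle=\mathbb E\langle\nabla h_{i_j}(y),u_j\rangle.
$$

The martingale property and Jensen's inequality give

$$
\sum_j\mathbb E\|u_j\|^2\le V,\qquad\mathbb E\|Y_j-y\|^2\le V,\qquad\mathbb EG(Y_j)\le\mathbb EG(Y),
$$

$$
\sum_j\mathbb ED_\Phi(Y_j,Y_{j-1})=\mathbb E\Phi(Y)-\Phi(\mathbb EY)\le\mathbb ED_\Phi(Y,y).
$$

Replacing $\nabla h_{i_j}(y)$ by $\nabla h_{i_j}(Y_{j-1})$ costs at most $\sum_j\mathbb E\|Y_{j-1}-y\|\|u_j\|\le\sqrt b\,V$ in total. Apply Lemma 6 to each pair $(Y_{j-1},Y_j)$. Because $i_j$ is independent of $Y_{j-1}$, we have $\mathbb EQ_{h_{i_j}}(Y_{j-1})=0$. Summing and dividing by $b$,

$$
|\mathbb E\langle e,Y-y\rangle|\le3\theta\sqrt{V/b}+2V+\frac3{\alpha b}\mathbb ED_\Phi(Y,y)+\tfrac32\alpha\bigl(G(0)+\mathbb EG(Y)\bigr).
$$

Finally, $3\theta\sqrt{V/b}\le\alpha\theta^2+3V/(\alpha b)$. ∎

*Proof of Lemma 2.* We follow the relative-smoothness argument of Lu et al. (2018). The optimality of $y_t$ and the convexity of $G$ give

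$$
\langle v_t,y_t-x^\star\rangle\le D_\Psi(x^\star,y_{t-1})-D_\Psi(x^\star,y_t)-D_\Psi(y_t,y_{t-1}),
$$

$$
\langle\nabla G(y_{t-1}),y_t-x^\star\rangle\ge G(y_t)-D_G(y_t,y_{t-1}).
$$

The noise $e_t=v_t-\nabla G(y_{t-1})$ satisfies $\mathbb E\langle e_t,y_t-x^\star\rangle=\mathbb E\langle e_t,y_t-y_{t-1}\rangle$, which Lemma 7 bounds.

By (9), $4D_P(y',y)\ge D_G(y',y)+2\|y'-y\|^2$. So $D_\Psi(y_t,y_{t-1})$ absorbs both $D_G(y_t,y_{t-1})$ and the first two terms in Lemma 7. This leaves

$$
\bigl(1-\tfrac32\alpha\bigr)\mathbb EG(y_t)\le\mathbb ED_\Psi(x^\star,y_{t-1})-\mathbb ED_\Psi(x^\star,y_t)+\alpha\theta^2+\tfrac32\alpha G(0).
$$

Since $y_0$ minimizes $\Psi\ge0$ over $\mathcal B$, we have $D_\Psi(x^\star,y_0)\le\Psi(x^\star)$. By (9), $P(tx^\star)\le(1-t)G(0)+\frac32t^2$, and hence

$$
\Psi(x^\star)\le6+\frac3{\alpha b}\Bigl(\frac{G(0)}{2\theta^2}+3\ln\frac1\theta+1\Bigr).
$$

Summing over $t$, and using $\alpha\le1/3$ and convexity,

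$$
\tfrac12\mathbb EG(\bar y)\le\frac6k+\frac3{\alpha m}\Bigl(\frac{G(0)}{2\theta^2}+3\ln\frac1\theta+1\Bigr)+\alpha\theta^2+\tfrac32\alpha G(0).
$$

This bound is affine in $G(0)$, so we may average over the anchor. If its error is at most $\Delta$, the right side is at most $C(1/k+\ln T/(\alpha m)+\alpha\Delta)$. The choice of $\alpha$ proves the claim in this case.

If $\Delta=1$, then $\Phi=0$ and no bound on $G(0)$ is needed. Since $\mathbb E\|e\|^2\le1/b$, we can replace Lemma 7 by

$$
|\mathbb E\langle e,Y-y\rangle|\le\sqrt{V/b}\le\alpha+\frac V{\alpha b}.
$$

The same argument gives $\mathbb EG(\bar y)\le6/k+3/(\alpha m)+\alpha$, which suffices. ∎

*Proof of Theorem 3.* If $T$ is below a universal constant, synchronize at $x_0$ and output $\hat x=\arg\min_{\mathcal B}P$. By (9), $G(\hat x)\le P(x^\star)\le3/2$.

Otherwise let $q=\min\{S,\lceil\ell_T\rceil\}$ and $M=\lfloor T/(2\tau)\rfloor$. Since $\tau\le\sqrt T$, we have $M\ge2q$. Run $q$ epochs with the round counts $k_1,\dots,k_q$ in (5), starting from the anchor $x_0$. These fit into $M$ rounds, and $k_s\tau\ge2^{s-q}T/32$.

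For a constant $C_1\ge1$, define

$$
X_s=\max\Bigl\{\Bigl(\frac{\ln T}T\Bigr)^{1-2^{-s}},\ \frac\tau T\Bigr\},\qquad\Delta_s=C_12^{q-s}X_s.
$$

Epoch $s$ uses $\Delta=\min\{1,\Delta_{s-1}\}$, which equals $1$ for $s=1$.

We show by induction that the error after epoch $s\ge1$ is at most $\Delta_s$. Note that $\sqrt{X_{s-1}\ln T/T}\le X_s$. Lemma 2 therefore bounds this error by

$$
C\bigl(8\sqrt{C_1}+64\bigr)2^{q-s}X_s,
$$

which is at most $\Delta_s$ for a large enough universal $C_1$.

The final error is at most $C_1X_q$. If $q<S$, then $T^{2^{-q}}\le2$, so $X_q\le2X_S$. Undoing the normalization multiplies the bound by $4\delta R^2$. ∎
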